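# Similarity Networks for Diseases That Have Causes

Claude

*Autonomous unpublished manuscript*

## Preface

A similarity network assembles a large knowledge map (Bayesian network) as the union of local maps, each composed for one pair of diseases. Heckerman (1991) proved that the union is sound for any connected choice of pairs, provided, among other conditions, that no arc enters the disease node. This paper determines how unsound the union can be when arcs do enter that node.

The answer depends on which pairs are compared. For equally likely diseases, we find the worst-case error of every similarity graph, up to a constant factor. It follows that the best error attainable with $m$ local maps for $n$ diseases is of order $n/m$. For arbitrary priors, we determine, again up to a constant factor, how many diseases can be responsible for the error.

# 1 Introduction

*Remember that all models are wrong; the practical question is how wrong do they have to be to not be useful.*

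—Box and Draper (1987, page 74)

An expert who cannot describe a whole diagnostic domain can often describe the difference between two diseases. A similarity network turns such descriptions into a model of the domain. The diseases, or *hypotheses*, are the instances of a *distinguished node* $h$. They form the nodes of a *similarity graph*. For each edge of that graph, the expert composes a *local knowledge map* on the supposition that one of the two hypotheses holds. The graph union of the local maps is the *global knowledge map*. The construction is *sound* if the independencies of the global map follow from those of the local maps.

## 1.1 A Problem with Causes

Exposures, habits, and genes cause disease, and experts prefer to draw arcs from them to $h$. Heckerman's soundness theorem forbids these arcs, and his Figure 3.4(b) shows that the union can fail when they are present. That counterexample has three hypotheses and two edges. It does not tell us whether the failure remains serious in a large network, or whether further comparisons would help. We therefore ask:

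> When the distinguished node has causes, how false can an assertion of the global knowledge map be, and how does the answer depend on the similarity graph?

Two numbers answer the question. Let $\alpha$ be the largest fraction of the hypotheses such that no two of them are compared. Let $\rho$ be the largest product of the fractions occupied by two disjoint groups that are never compared with each other. *We show that, for equally likely hypotheses, the largest dependence that the global map can overlook lies between $\max(\rho,\alpha/72)$ and $\rho+5\alpha$.*

Thus no similarity graph on three or more hypotheses is exactly sound, not even the complete graph. Yet any fixed accuracy can be guaranteed with a number of local maps that is linear in $n$.

## 1.2 Historical Background and Contributions

Heckerman (1991, Section 6.1.2) suggests leaving the causes out of the similarity network and adding them to the global map afterward. Geiger and Heckerman (1991, 1993) discuss the links that conditioning on $h$ induces among its causes. They also show how to compute posterior probabilities from numerically assessed local maps, reversing arcs so that $h$ becomes a root. Both approaches avoid forming a union with arcs into $h$. We know of no earlier bound on the error of that union.

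In statistics, the creation of dependence by pooling goes back to Yule (1903), and its creation by selection to Berkson (1946). The closest results concern *strong collapsibility*, in which a measure of association must survive every pooling of strata (Ducharme and Lepage, 1986), or every pooling of consecutive strata (Guo et al., 2001). Those results give conditions for exact collapsibility. Here nothing is assumed about a single stratum, the pooled pairs form an arbitrary graph, and the conclusions are quantitative.

Our proofs borrow two tools. One is integration over quadrants, as in the covariance formula of Hoeffding (1940). The other is a theorem of Alon et al. (2005) on the signs of inner products.

## 1.3 Overview

Section 2 exhibits two ways in which the union fails. Section 3 shows that, up to a constant factor, nothing worse can happen, and draws the consequences for choosing a similarity graph. Section 4 concludes. Two longer proofs appear in Appendix A.

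# 2 Two Ways to Fail: Simple Examples

In both examples, $x$ and $y$ are binary causes. They are independent given each pair of hypotheses that is compared. Hence $x\to h\leftarrow y$ is a correct local map for every edge, and the global map asserts that $x$ and $y$ are independent.

The examples contain zero probabilities only for convenience. Flipping $x$ and $y$ independently with a small probability $\eta$ makes the distribution strictly positive. It multiplies every covariance, local or global, by $(1-2\eta)^2$.

## 2.1 Two Groups That Are Never Compared with Each Other

Let $U$ and $W$ be disjoint sets of hypotheses with no edge between them. Let $x=1$ exactly when $h\in U$, and let $y=1$ exactly when $h\in W$. On each edge, at least one of the two variables is constant, so the local assertions hold. Nonetheless,

$$\operatorname{Cov}(x,y)=-p(U)\,p(W). \tag{2.1}$$

This is the situation that led to similarity networks (Heckerman, 1991, Section 2.1.4): two features bear on two groups of diseases that the expert never confuses. For symptoms, the union correctly concludes that the features are independent given the disease. For causes, it wrongly concludes that they are independent outright.

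## 2.2 A Group Whose Members Are Never Compared

Let the hypotheses be equally likely. Let $I$ be a set containing a fraction $\theta$ of them, with no edge inside it. Assign these distributions:

| | $(x,y)=(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Hypothesis outside $I$ | 1 | 0 | 0 | 0 |
| Hypothesis in $I$ | 1/8 | 3/8 | 3/8 | 1/8 |
| Even mixture of the two | 9/16 | 3/16 | 3/16 | 1/16 |

Each edge sees the first row or the third, and both rows make $x$ and $y$ independent. Nonetheless,

$$\operatorname{Cov}(x,y)=\theta(1-2\theta)/8. \tag{2.2}$$

Because $I$ may be a single hypothesis, this example applies even to the complete graph.

# 3 Theory of Similarity Networks with Causes

## 3.1 Background

The node $h$ has $n\ge3$ instances, which we identify with $1,\dots,n$. All variables have finitely many instances. We write $w_i=p(h=i)$ and $w(S)=\sum_{i\in S}w_i$, and we use $p(\cdot\mid S)$ for conditioning on $h\in S$.

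We keep all of Heckerman's conditions except the one that makes $h$ a root. The distribution $p$ is strictly positive, and the similarity graph $\Gamma$ is connected. Each edge $\{i,j\}$ carries a knowledge map for $p(\cdot\mid\{i,j\})$, and the union $\mathcal G$ of these maps is acyclic. Until Section 3.7, the local maps are *comprehensive*: each contains every variable. We do not require them to be minimal.

An *assertion* $(X,Y\mid Z)$ of $\mathcal G$ consists of disjoint sets of nodes such that $Z$ d-separates $X$ from $Y$ in $\mathcal G$. A d-separation implies conditional independence (Verma and Pearl, 1988), and deleting arcs preserves it. Therefore **every assertion of $\mathcal G$ holds in $p(\cdot\mid\{i,j\})$, for every edge $\{i,j\}$.** The question is how nearly it holds in $p$.

## 3.2 Definitions

**Definition 3.1** *An assertion $(X,Y\mid Z)$ is* **exposed** *if $h\notin X\cup Y\cup Z$, and $Z$ d-separates $h$ from neither $X$ nor $Y$. Otherwise, it is* **protected**.

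We measure dependence with the coefficient of Rosenblatt (1956).

**Definition 3.2** *The* **dependence** *between $X$ and $Y$ is*

$$\operatorname{dep}(X,Y)=\max_{A,B}\,\bigl|p(X\in A,\,Y\in B)-p(X\in A)\,p(Y\in B)\bigr|.$$

Dependence is zero exactly when $X$ and $Y$ are independent. For binary variables, it is the absolute value of the covariance.

**Definition 3.3** *A set of hypotheses is* **edgeless** *if it contains no edge of $\Gamma$. A* **hole** *is a pair $(U,W)$ of disjoint, possibly empty, sets of hypotheses with no edge between them. We put*

$$\alpha=\max_{I\text{ edgeless}}w(I),\qquad \rho=\max_{\text{holes}}w(U)\,w(W),\qquad \beta=\max_{\text{holes}}\min(|U|,|W|).$$

*The* **imbalance** *$k\ge 1$ is the maximum of $(w_i+w_j)/(2\min(w_i,w_j))$ over the edges of $\Gamma$.*

Edgeless sets are the independent sets of graph theory. Holes are the bipartite holes of McDiarmid and Yolov (2017).

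**Definition 3.4** *For $0\le\delta\le1/4$, consider all strictly positive distributions of $h$ and two binary variables $x,y$ such that the hypotheses are equally likely and $\operatorname{dep}(x,y\mid\{i,j\})\le\delta$ on every edge. The* **worst-case error** *$\operatorname{err}(\Gamma,\delta)$ is the supremum of $\operatorname{dep}(x,y)$ over these distributions.*

The case $\delta=0$ describes correct local maps. A positive $\delta$ describes an expert who leaves out weak dependencies.

## 3.3 Soundness: Preliminary Results

We first locate the assertions that are at risk. The proof adapts Heckerman's argument for comprehensive networks.

**Theorem 3.1** *Every protected assertion of $\mathcal G$ holds in $p$.*

**Proof:** If $h\in Z$, the assertion concerns one hypothesis at a time, and every hypothesis lies on an edge.

Suppose that $X=X'\cup\{h\}$. For each edge $\{i,j\}$, the local assertion says that $p(Y\mid X',h=i,Z)$ and $p(Y\mid X',h=j,Z)$ are equal and do not depend on $X'$. These terms are defined everywhere, by strict positivity. Because $\Gamma$ is connected, $p(Y\mid X',h,Z)$ depends on neither $X'$ nor $h$. The case $h\in Y$ is symmetric.

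In the remaining case, $Z$ d-separates $h$ from one side, say $Y$. Then $(X\cup\{h\},Y\mid Z)$ is an assertion, and the previous case applies. □

When $h$ is a root, no assertion is exposed (see Appendix A.1). When exposed assertions exist, they all have the same worst case.

**Theorem 3.2** *Let $(X,Y\mid Z)$ be an exposed assertion of a directed acyclic graph $\mathcal G$, and let every local map equal $\mathcal G$. Consider all choices of instances for the variables other than $h$, all strictly positive distributions that satisfy the network, and all instances $z$ of $Z$ given which the hypotheses are equally likely. The supremum of $\operatorname{dep}(X,Y\mid z)$ is $\operatorname{err}(\Gamma,0)$.*

**Proof:** See Appendix A.1.

From now on, we usually omit $Z$. To apply a result to a conditional assertion, we replace $p$ by $p(\cdot\mid z)$, so that $w_i=p(h=i\mid z)$.

## 3.4 Soundness: The Worst-Case Error

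Suppose that $\operatorname{dep}(X,Y\mid\{i,j\})\le\delta$ on every edge. Let $f$ and $g$ be the indicators of an event about $X$ and an event about $Y$. Put

$$a_i=E(f\mid h=i),\quad b_i=E(g\mid h=i),\quad c_i=\operatorname{Cov}(f,g\mid h=i),\quad t_{ij}=(a_i-a_j)(b_i-b_j).$$

For any set $S$ of hypotheses, the law of total covariance gives

$$w(S)^2\operatorname{Cov}(f,g\mid S)=w(S)\sum_{i\in S}w_ic_i+\sum_{\{i,j\}\subseteq S}w_iw_jt_{ij}. \tag{3.1}$$

Let $S=\{i,j\}$ be an edge, and let $\epsilon=\operatorname{Cov}(f,g\mid S)$, so that $|\epsilon|\le\delta$. Equation 3.1 becomes

$$t_{ij}=\Bigl(1+\frac{w_i}{w_j}\Bigr)(\epsilon-c_i)+\Bigl(1+\frac{w_j}{w_i}\Bigr)(\epsilon-c_j). \tag{3.2}$$

Each of the two coefficients is at most $2k$, and their sum is at least 4.

With $S=\{1,\dots,n\}$, Equation 3.1 splits the global covariance into a part within hypotheses and a part between hypotheses. Edgeless sets control the first part. We write $r^+=\max(r,0)$.

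**Lemma 3.1** *For every $s>0$,*

$$w\{i:c_i>\delta+s\}\le\alpha\Bigl(1+\frac1{2\sqrt s}\Bigr).$$

*Consequently, $\sum_iw_i(c_i-\delta)^+\le3\alpha/4$. Both statements also hold with $-c_i$ in place of $c_i$.*

**Proof:** Suppose that both ends of an edge belong to the set in question. By Equation 3.2, $t_{ij}<-4s$. Hence

$$\bigl((a_i-b_i)-(a_j-b_j)\bigr)^2=\bigl((a_i-a_j)+(b_i-b_j)\bigr)^2-4t_{ij}>16s.$$

Cover $[-1,1]$ with at most $1+1/(2\sqrt s)$ intervals of length $4\sqrt s$. Those members of the set for which $a_i-b_i$ falls in any one interval form an edgeless set. The first statement follows.

Because $c_i\le1/4$, integrating the first statement over $0<s<1/4$ gives the second. Replacing $g$ by $1-g$ changes the sign of every $c_i$. □

Holes control the second part. Write $i\succ j$ if $a_i>a_j$ and $b_i>b_j$. Put

$$T=\sum_{i\succ j}w_iw_jt_{ij},\qquad \phi(t,u)=\int_0^u\bigl(\ln (t/r)\bigr)^+dr.$$

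Thus $T$ collects the positive terms of the second part. Also, $\phi(t,u)=u+u\ln(t/u)$ for $0<u\le t$, and $\phi(t,u)=t$ for $u\ge t$. In a rectangle $(0,A)\times(0,B)$ of area $t$, the points whose coordinates have product at most $u$ occupy area exactly $\phi(t,u)$.

**Lemma 3.2** *Let $u_1,\dots,u_n\ge0$ satisfy $t_{ij}\le u_i+u_j$ on every edge. Then*

$$T\le\rho+\sum_iw_i\,\phi(1,u_i)\qquad\text{and}\qquad T\le2\rho+2\ln4\sum_iw_iu_i.$$

**Proof:** For each point $(\sigma,\tau)$ of the unit square, define

$$U=\{i:\ a_i>\sigma,\ b_i>\tau,\ (a_i-\sigma)(b_i-\tau)>u_i\},$$

$$W=\{j:\ a_j<\sigma,\ b_j<\tau,\ (\sigma-a_j)(\tau-b_j)>u_j\}.$$

If $i\in U$ and $j\in W$, then

$$t_{ij}>(a_i-\sigma)(b_i-\tau)+(\sigma-a_j)(\tau-b_j)>u_i+u_j.$$

Therefore $(U,W)$ is a hole, and $w(U)w(W)\le\rho$.

We integrate this inequality over the square. For $i\succ j$, the rectangle $(a_j,a_i)\times(b_j,b_i)$ has area $t_{ij}$. Within it, $i\in U$ except on an area $\phi(t_{ij},u_i)$, and $j\in W$ except on an area $\phi(t_{ij},u_j)$. We obtain

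$$T\le\rho+\sum_{i\succ j}w_iw_j\bigl[\phi(t_{ij},u_i)+\phi(t_{ij},u_j)\bigr]. \tag{3.3}$$

Each unordered pair occurs at most once in this sum. Hence $\sum_{i\succ j}w_iw_j(v_i+v_j)\le\sum_iw_iv_i$ for all nonnegative $v_i$. The first bound now follows from $\phi(t_{ij},u)\le\phi(1,u)$.

For the second bound, we integrate $(\ln(t/r))^+\le\ln4+(\ln(t/4r))^+$ to get $\phi(t,u)\le u\ln4+t/4$. Equation 3.3 then gives $T\le\rho+T/2+\ln4\sum_iw_iu_i$. □

**Theorem 3.3** *For any prior, if $\operatorname{dep}(X,Y\mid\{i,j\})\le\delta$ on every edge, then*

$$\operatorname{dep}(X,Y)\le2\rho+k(5\alpha+13\delta).$$

*If $\delta=0$, then $\operatorname{dep}(X,Y)\le\rho+5k\alpha$.*

**Proof:** Since we may replace $g$ by $1-g$, it suffices to bound $\operatorname{Cov}(f,g)$ from above. By Equation 3.1 and Lemma 3.1,

$$\operatorname{Cov}(f,g)\le\delta+3\alpha/4+T. \tag{3.4}$$

By Equation 3.2, the numbers $u_i=2k(\delta-c_i)^+$ satisfy the condition of Lemma 3.2. Because $(\delta-c_i)^+\le2\delta+(-c_i-\delta)^+$, Lemma 3.1 gives $\sum_iw_iu_i\le k(4\delta+3\alpha/2)$. As $2\ln4<2.8$, the second bound of Lemma 3.2 yields

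$$T\le2\rho+k(11.2\,\delta+4.2\,\alpha).$$

With Equation 3.4, this proves the first claim.

Now let $\delta=0$. Lemma 3.1, with $s=r/(2k)$, gives

$$\sum_iw_i\phi(1,u_i)=\int_0^1\ln(1/r)\;w\{i:u_i>r\}\,dr\le\alpha\int_0^1\ln(1/r)\Bigl(1+\frac{\sqrt{2k}}{2\sqrt r}\Bigr)dr=\alpha\bigl(1+2\sqrt{2k}\bigr).$$

The first bound of Lemma 3.2 and Equation 3.4 give $\operatorname{Cov}(f,g)\le\rho+\alpha(7/4+2\sqrt{2k})\le\rho+5k\alpha$. □

These bounds involve neither the number of variables nor their numbers of instances. For equal priors, the examples of Section 2 match them.

**Theorem 3.4 (Worst-case error)** *Let $\Gamma$ be any connected graph on $n\ge3$ hypotheses, and compute $\alpha$ and $\rho$ with equal weights. Then*

$$\max(\rho,\ \alpha/72)\ \le\ \operatorname{err}(\Gamma,0)\ \le\ \rho+5\alpha,$$

$$\max(\rho,\ \alpha/72,\ \delta)\ \le\ \operatorname{err}(\Gamma,\delta)\ \le\ 2\rho+5\alpha+13\delta.$$

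**Proof:** The upper bounds are Theorem 3.3 with $k=1$. Equation 2.1 gives the lower bound $\rho$. For the lower bound $\delta$, let $(x,y)$ be independent of $h$, with covariance approaching $\delta$.

For the lower bound $\alpha/72$, we use Equation 2.2. If $\alpha\le1/3$, a largest edgeless set gives covariance at least $\alpha/24$. Otherwise, there is an edgeless set of size $\lfloor n/3\rfloor$. For that set, $1/5\le\theta\le1/3$, and the covariance is at least $1/72$. □

The term $\alpha$ disappears if the expert also confirms the assertion for each hypothesis alone.

**Corollary 3.1** *Fix any prior. Among distributions in which $X$ and $Y$ are independent given each edge and given each single hypothesis, the supremum of $\operatorname{dep}(X,Y)$ is exactly $\rho$.*

**Proof:** Every $c_i$ is zero, so Lemma 3.2 applies with $u_i=0$. Thus $\operatorname{Cov}(f,g)\le T\le\rho$. The example of Section 2.1 meets the conditions and approaches $\rho$. □

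## 3.5 The Choice of a Similarity Graph

When $h$ is a root, a tree is as sound as any other graph. With causes, every tree has an error bounded away from zero, because $\alpha\ge1/2$. The next theorem says what further edges can buy.

**Theorem 3.5** *a. If $\Gamma$ has $m$ edges, then $\operatorname{err}(\Gamma,0)\ge n/(72(n+2m))$.*

*b. For every connected $\Gamma$ and every integer $1\le d\le n$, we can add at most $dn$ edges to obtain a graph $\Gamma'$ with $\operatorname{err}(\Gamma',0)\le12/d$.*

*Hence, for $n-1\le m\le\binom n2$, the least worst-case error attainable with $m$ local maps is of order $n/m$.*

**Proof:** Turán's theorem gives $\alpha\ge n/(n+2m)$, and part a follows from Theorem 3.4.

For part b, divide the hypotheses into $\lceil n/d\rceil$ groups of size at most $d$, and join all pairs within each group. This step adds at most $n(d-1)/2$ edges, and ensures that $\alpha\le2/d$.

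Next, draw $\lceil nd/2\rceil$ ordered pairs of hypotheses independently and uniformly. Join each pair whose members are distinct. Two disjoint sets with $w(U)w(W)\ge2/d$ are missed by all the draws with probability at most

$$\exp\bigl(-2\,w(U)w(W)\,nd/2\bigr)\le e^{-2n}.$$

There are $3^n$ pairs of disjoint sets, so some outcome has $\rho\le2/d$. We have added at most $dn$ edges, and $\rho+5\alpha\le12/d$.

For the last statement, apply part b to a path with $d=\lfloor m/n\rfloor-1$ when $m\ge2n$. For smaller $m$, use the trivial bound $1/4$. □

Both steps of the construction matter. The groups may consist of similar diseases, but many groups joined only in a chain leave $\rho$ near $1/4$. Random edges alone, at a large average degree $d$, leave $\alpha$ of order $(\ln d)/d$ (Frieze, 1990). The optimal order is reached by clusters together with comparisons between unrelated diseases, a pattern familiar from Watts and Strogatz (1998).

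Exact soundness is far more costly. Let us allow a local map to cover any set of hypotheses, as Heckerman proposes in his Section 6.1.1.

**Theorem 3.6** *If a collection of sets of hypotheses makes the union sound for all local maps, then every two hypotheses lie in a common set. Sets of size at most $K$ must therefore number at least $\binom n2/\binom K2$. Conversely, the union is sound if every two hypotheses lie in exactly one set and every single hypothesis has a map of its own.*

**Proof:** If no set contains both $i$ and $j$, use the example of Section 2.1 with $U=\{i\}$ and $W=\{j\}$.

For the converse, the proof of Theorem 3.1 applies to sets as it does to edges. For an exposed assertion, condition on $z$. Every $c_i$ is zero, so Equation 3.1 gives $\operatorname{Cov}(f,g)=\sum_Sw(S)^2\operatorname{Cov}(f,g\mid S)=0$, where $S$ ranges over the collection. □

## 3.6 Soundness: Arbitrary Priors

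For approximate local maps, the factor $k$ in Theorem 3.3 cannot be removed. Take the complete graph on a large group of hypotheses with $x=y=0$ and a much larger group with $x=y=1$. Spread probability $1/2$ evenly over each group. Then $\rho=0$, $\alpha$ is small, and every local dependence is at most $1/(2k)$. The global dependence is $1/4$.

For exact local maps, however, there is a conclusion that does not involve the prior at all.

**Theorem 3.7 (Exceptional hypotheses)** *There is an absolute constant $C$ with the following property. Let $X_1,\dots,X_r$ be sets of variables other than $h$ that are mutually independent given each edge. Then there are an index $s$ and a set $E$ of at most $C(\beta+1)$ hypotheses such that, given $h\notin E$, the set $X_s\cup\{h\}$ and the sets $X_t$, $t\ne s$, are mutually independent.*

**Proof:** See Appendix A.2.

In particular, the asserted independence holds exactly in every population formed from hypotheses outside $E$.

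The size of $E$ is optimal for every graph, up to the constant. In the example of Section 2.1 with $|U|=|W|=\beta$, we must remove at least $\beta$ hypotheses to make $x$ or $y$ independent of $h$. In the example of Section 2.2, we must remove at least one.

We can now bound the error of the whole global map. Let $p^{\mathcal G}$ be the product of the distributions $p(y\mid\operatorname{pa}(y))$, where $\operatorname{pa}(y)$ denotes the parents of $y$ in $\mathcal G$. Let $\gamma(Z)=\sum_z\max_ip(h=i,z)$ be the best probability of diagnosing $h$ from $Z$ alone.

**Corollary 3.2** *The total variation distance between $p$ and $p^{\mathcal G}$ is at most $3C(\beta+1)\sum_y\gamma(\operatorname{pa}(y))$, where $y$ ranges over the proper ancestors of $h$.*

**Proof:** Order the nodes consistently with $\mathcal G$, placing the ancestors of $h$ first and $h$ next. Replace the factors of the chain rule by those of $p^{\mathcal G}$, one at a time, starting with the last. The step for $y$ costs the average, over instances $z$ of $\operatorname{pa}(y)$, of the distance between $p(y,R\mid z)$ and $p(y\mid z)\,p(R\mid z)$. Here $R$ is the set of earlier nodes that are not parents of $y$.

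From $h$ onward, the assertion $(y,R\mid\operatorname{pa}(y))$ is protected, and the cost is zero. For an ancestor $y$, Theorem 3.7 places $p(y,R\mid z)$ within distance $C(\beta+1)\max_ip(h=i\mid z)$ of some product distribution. It is therefore within three times that distance of the product of its own marginals. □

Theorem 3.7 also shows the price of these guarantees. Suppose that two causes each remain dependent on $h$, whichever $C(\beta+1)$ hypotheses we remove. Then some local map must show them as dependent, even if they are independent in the population. A graph with only small holes overlooks little, but it imports dependencies created by selection.

## 3.7 Ordinary Similarity Networks

An *ordinary* local map omits the nodes that are disconnected from $h$. When $h$ is a root, this omission loses nothing (Heckerman, 1991, Theorem 3.11). With causes, it removes the benefit of additional edges.

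**Theorem 3.8** *For every connected graph $\Gamma$ on $n\ge3$ hypotheses, there is an ordinary similarity network with global map $x\to h\leftarrow y$ that is satisfied by a strictly positive distribution with equal priors and $\operatorname{dep}(x,y)\ge1/73$.*

**Proof:** Use the distributions of Section 2.2, with slight noise. Let $I$ be any set of $\lfloor n/3\rfloor$ hypotheses, whether or not it is edgeless. On an edge with both ends in $I$, or with neither, $(x,y)$ is independent of $h$. Both nodes are therefore omitted. Every other edge carries $x\to h\leftarrow y$, and such an edge exists because $\Gamma$ is connected. By Equation 2.2, the covariance before noise is at least $1/72$. □

# 4 Conclusions and Future Work

When diseases have causes, connectedness of the similarity graph is no longer enough. The results suggest three rules.

- *Check the exposed assertions.* All other assertions of the global map are sound.
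- *Compare dissimilar diseases as well as similar ones.* For equal priors, the worst-case error is of order $\rho+\alpha+\delta$. Clusters reduce $\alpha$, and scattered comparisons reduce $\rho$.
- *Keep the causes in every local map.* If locally irrelevant causes are omitted, even the complete graph permits a fixed error.

The theory has two limitations.

- *Unequal priors.* We have matching bounds on dependence for equal priors, and for all priors in the setting of Corollary 3.1. In general, Theorems 3.3 and 3.7 give upper bounds, and the exact order of the worst-case dependence remains open.
- *A large constant.* Our proof of Theorem 3.7 gives $C=2^{53}$, which establishes an order of growth but has no numerical use. Theorems 3.3 through 3.5 do not depend on it.

# A Proof of Theorems

## A.1 Proof of Theorem 3.2

Replacing $X$ and $Y$ by indicators of events shows that the supremum is at most $\operatorname{err}(\Gamma,0)$. For the reverse inequality, let $q(h,x,y)$ be any distribution allowed by Definition 3.4 with $\delta=0$. We embed $q$ in $\mathcal G$.

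**Paths.** Choose a path from $X$ to $h$ and a path from $Y$ to $h$, both active given $Z$. Together they form a walk from $X$ to $Y$. An active walk implies d-connection, so this walk must be blocked at $h$. Since $h\notin Z$, both paths end with an arc into $h$, and $h$ has no descendant in $Z$. In particular, $h$ is not a root.

**Construction.** Write the first path as $v_0,\dots,v_m,h$, with $v_0\in X$. Let $v_s\to\dots\to v_m\to h$ be its longest directed final segment. Draw $(h,x,y)$ from $q$, and assign bits as follows. "Noisy" means flipped independently with probability $\eta$.

- The bit of $v_m$ is $x$. For $t=m-1,\dots,s$, the bit of $v_t$ is a noisy copy of the bit of $v_{t+1}$.
- For $t<s$, the bit of $v_t$ is a fair coin if $v_t$ has no parent along the path. Otherwise, it is the noisy sum, modulo 2, of the bits of its parents along the path.
- From each collider, noisy copies of its bit are passed down a directed path to $Z$. These paths avoid $h$.

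Do the same for the second path, with $y$ and fresh randomness. The instance of a node is the tuple of bits that it has received. Any node other than $h$ that has received none is given a fair coin. The resulting distribution is strictly positive.

**The local maps hold.** Given an edge, $x$ and $y$ are independent. Hence so are the two collections of bits. Given all the bits, $h$ depends only on $x$ and $y$, which its parents hold. The bits of $v_m,\dots,v_s$ form a Markov chain, which we may factor in the opposite direction. The other bits of that collection depend on the chain only through the bit of $v_s$. The same holds for the second path. Thus the local distribution factors according to $\mathcal G$.

**The dependence survives.** The nodes of $Z$ hold only collider bits, noisy copies of them, and unrelated coins. Proceeding away from $h$ along either path, each collider bit involves a new fair coin. So the collider bits are uniform and independent of $(h,x,y)$. Consequently, $p(h,x,y\mid z)=q$ for every $z$.

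In the absence of noise, the bit of $v_0$ equals $x$ plus the sum of the collider bits on its path. Let $z$ be the instance in which all bits are zero. Its probability stays bounded away from zero as $\eta\to0$. Given $z$, therefore, $X$ contains a copy of $x$ and $Y$ contains a copy of $y$, with probability tending to 1. Hence $\liminf_{\eta\to0}\operatorname{dep}(X,Y\mid z)$ is at least the dependence of $x$ and $y$ under $q$. □

## A.2 Proof of Theorem 3.7

We use the following result.

**Theorem (Alon et al., 2005, Theorem 1.3)** *Any two finite multisets $U$ and $V$ of vectors in $\mathbb R^d$ contain multisets $U'$ and $V'$, with $|U'|\ge2^{-(d+1)}|U|$ and $|V'|\ge2^{-(d+1)}|V|$, such that the inner products between $U'$ and $V'$ are either all nonnegative or all negative.*

Define $K_1=1$ and $K_d=4^{d+1}K_{d-1}$, so that $K_6=2^{50}$.

**Lemma A.1** *Let $\Phi$ be a symmetric bilinear form on a real space of dimension $d$. Let $v_1,\dots,v_N$ satisfy $\Phi(v_i,v_i)\ne0$. Then there are sets of indices $A$ and $B$, each of size at least $N/K_d$, such that $\Phi(v_i,v_j)\neq0$ for all $i\in A$ and $j\in B$.*

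**Proof:** We may assume $N\ge1$. If $d=1$, then $\Phi(v_i,v_j)^2=\Phi(v_i,v_i)\Phi(v_j,v_j)\neq0$ for all $i$ and $j$.

For $d>1$, write $\Phi(v,v')$ as the inner product of $v$ and $Lv'$. Apply the cited theorem to the vectors $v_i$ and $Lv_j$. If the values are all negative, we are done. Otherwise, apply it again to the resulting sets, with $-v_i$ in place of $v_i$. We obtain sets $A$ and $B$, of size at least $N/4^{d+1}$, on which the values are all positive or all zero.

In the first case, we are done. In the second, fix $j\in B$. The vectors indexed by $A$ lie in $\{v:\Phi(v,v_j)=0\}$. This subspace has dimension $d-1$, because it excludes $v_j$. We apply induction to those vectors. □

The proof of Theorem 3.7 has three steps.

**Step 1: Two sets of variables.** Suppose that $X$ and $Y$ are independent given each edge. Let $D$ be the set of hypotheses given which they are dependent. We show that $|D|<2^{51}(\beta+1)$.

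Choose real functions $f(X)$ and $g(Y)$ such that $\operatorname{Cov}(f,g\mid h=i)\ne0$ for all $i\in D$. Such functions exist, because each of these finitely many covariances is a nonzero polynomial in the values of $f$ and $g$. Put

$$M_i=w_i\begin{pmatrix}1&E(g\mid h=i)\\E(f\mid h=i)&E(fg\mid h=i)\end{pmatrix}.$$

Then $\det(M_i+M_j)=(w_i+w_j)^2\operatorname{Cov}(f,g\mid\{i,j\})$. This quantity is zero on edges, and nonzero when $i=j\in D$.

For $2\times2$ matrices, $\langle M,M'\rangle=\det(M+M')-\det M-\det M'$ is symmetric and bilinear. On $\mathbb R^6$, define

$$\Phi\bigl((s,M,q),(s',M',q')\bigr)=sq'+s'q+\langle M,M'\rangle,\qquad v_i=(1,M_i,\det M_i).$$

Then $\Phi(v_i,v_j)=\det(M_i+M_j)$. By Lemma A.1, $D$ has subsets $A$ and $B$, of size at least $|D|/2^{50}$, with no edge from $A$ to $B$. If $|D|\ge2^{51}(\beta+1)$, we could choose disjoint subsets of $A$ and $B$, each of size $\beta+1$. They would form a hole, contrary to the definition of $\beta$.

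**Step 2: Many sets of variables.** Now let $D$ be the set of hypotheses given which $X_1,\dots,X_r$ are not mutually independent. For $J\subseteq\{1,\dots,r\}$, write $X_J$ for the union of the $X_t$ with $t\in J$, and $\bar J$ for the complement of $J$. Say that $J$ *splits* $i$ if $X_J$ and $X_{\bar J}$ are independent given $h=i$.

For $i\in D$, some singleton $\{t\}$ does not split $i$. If $t\notin J$, and both $J$ and $J\cup\{t\}$ split $i$, then $\{t\}$ would split $i$. Therefore at most half of all sets $J$ split $i$. By averaging, some $J$ fails to split at least half of $D$. Step 1, applied to $X_J$ and $X_{\bar J}$, gives $|D|<2^{52}(\beta+1)$.

**Step 3: The remaining hypotheses.** Let $N$ be the set of hypotheses outside $D$. If $N$ is empty, take $E=D$; the conclusion is then vacuous. Otherwise, for each $J$, partition $N$ into blocks according to the distribution of $X_J$. Let $\mu(J)$ be the number of members of $N$ outside a largest block. Then $\mu(\emptyset)=0$, and $\mu$ is increasing. Because the distributions in $N$ are products, $\mu(J\cup J')\le\mu(J)+\mu(J')$.

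We claim that

$$\min\bigl(\mu(J),\mu(\bar J)\bigr)\le6\beta\quad\text{for every }J. \tag{A.1}$$

If $\mu(J)>6\beta$, we can divide $N$ into two unions of $J$-blocks, each with more than $2\beta$ members. Indeed, if a largest block has more than $2\beta$ members, take that block and its complement. Otherwise, add blocks until their total first exceeds $2\beta$. The total is then at most $4\beta$, and more than $2\beta$ members remain.

Suppose that Equation A.1 fails. Make such a division for $J$ and another for $\bar J$, and cross them to form a two-by-two table. For an edge inside $N$, Equation 3.2 gives $t_{ij}=0$ for all events about $X_J$ and $X_{\bar J}$. So the ends of the edge agree on the distribution of $X_J$ or on that of $X_{\bar J}$.

Each diagonal of the table is therefore a hole, and contains a cell with at most $\beta$ members. These two small cells make up a row or a column, which then has at most $2\beta$ members. This contradiction proves Equation A.1.

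Let $s$ be the least index with $\mu(\{1,\dots,s\})>6\beta$, or let $s=r$ if there is none. Then $\mu(\{1,\dots,s-1\})\le6\beta$, and Equation A.1 gives $\mu(\{s+1,\dots,r\})\le6\beta$. Hence all but $12\beta$ members of $N$ agree on the distribution of every $X_t$ with $t\ne s$.

Let $E$ consist of $D$ and the members of $N$ that do not agree. Then $|E|\le2^{53}(\beta+1)$. Given any hypothesis outside $E$, the distribution is a product in which only the factor for $X_s$ depends on the hypothesis. □
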